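\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{myalg}{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}

\title{Recovery of Analytic Optimal Regulators from Their Taylor Series\\ Beyond the Region of Convergence and Across Shocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper shows that the Taylor series generated by Al'brekht's recursion contains the solution of the nonlinear regulator problem in the large. The system is analytic and affine in the control, with a stabilizable linearization. The penalties are analytic, positive definite and nondegenerate, the input penalty is strongly convex and may enforce saturation, and the value function is radially unbounded. Under these assumptions, two problems with the same series have the same value function everywhere, even beyond the shocks at which it fails to be differentiable. For every cost budget, a polynomial substitution in the state and costate turns the series into one that converges on a set parameterizing all optimal trajectories within the budget. A suitable substitution can be recognized from the coefficients alone. This leads to an algorithm that reads only the budget and the first $N$ coefficients and approximates the value function, capped at the budget, uniformly with geometrically small error. The algorithm also returns a polynomial approximation of the costate. For large $N$, the resulting feedback stabilizes any given compact subset of an open set of full measure among the states within the budget, at geometrically small excess cost. For a fixed problem, the number of exact arithmetic operations grows polynomially in $N$. No method using $N$ coefficients converges faster than geometrically for every problem. The constants depend on the problem and are not explicit.
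\end{abstract}

\section{Introduction}

The optimal regulator of a nonlinear system is obtained from the value function, which solves the Hamilton-Jacobi-Bellman (HJB) equation. Even for polynomial data, this function is smooth only near the equilibrium in general. Farther away, different optimal trajectories can start from the same state. At such a state, called a shock, the value function is not differentiable.

The oldest systematic approach expands the value function in a power series \citep{albrekht,lukes}. One Riccati equation and a sequence of linear equations produce all the coefficients. The method has been applied to flight control \citep{garrard} and extended to large and infinite dimensional systems \citep{breiten,borggaard,corbin26}. \citet{sadegh} gave a closed form recursion that allows input saturation and whose cost is polynomial in the order. They used it to estimate the region of convergence (ROC) of the series, observed that many high order regulators fail outside the ROC, and left its enlargement as future work. The same limitation is stressed by \citet{corbin24}, who note that more terms need not enlarge the region of attraction, and by \citet{elias}, who describe the method as local by nature.

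One remedy is to expand again around other states. The patchy method \citep{navasca} does so by solving the HJB equation on successive patches, and \citet{kaslik} continue the series of a Lyapunov function in a similar spirit. The error analysis of the patchy method assumes a smooth value function \citep{hunt}. Continuation in the state variable has no means of choosing between the branches that meet at a shock.

Another approach follows the stable manifold of the Hamiltonian system \citep{sakamoto}. This manifold stays smooth where the value function does not, and under suitable hypotheses the value function is the least action over its sheets \citep{day,osinga}. The manifold is computed by integrating the equations of the model. Other methods treat nonsmooth value functions directly, by polynomial optimization \citep{jones}, max-plus approximation \citep{akian} or smoothing \citep{kunisch}. They too use the model throughout the domain, and they do not provide a geometric rate across shocks.

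In this paper, we show that the ROC is a limitation of the way the series is summed, and not of the information in its coefficients. The results hold for analytic control affine problems with a stabilizable linearization, nondegenerate penalties and a radially unbounded value function (Assumptions A$_1$--A$_4$ below). Nothing is assumed about the smoothness of the value function or the type of its singularities.

\begin{enumerate}[1)]
\item For every budget $c$, there is a polynomial substitution $y=\Gamma(x,p)$ in the state and costate after which the series converges on a set that parameterizes all optimal trajectories of cost at most $c$. On any compact set near which the value function is analytic, a substitution in the state alone suffices (Theorem \ref{thm:exist}).
\item Three conditions on the re-expanded series, which do not involve the model, guarantee that its lower envelope is the value function up to level $c$ (Theorem \ref{thm:envelope}). Hence the Taylor series determines the value function on all of $\RR^n$ (Corollary \ref{cor:unique}).
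\item A single algorithm turns the first $N$ coefficients into an approximation of the value function up to level $c$ with uniform error $O(\theta^N)$, $\theta<1$. It also yields feedback laws whose regions of attraction exhaust almost all states of cost below $c$ (Theorem \ref{thm:main}). For a fixed problem, accuracy $\delta$ therefore takes a number of exact arithmetic operations that is polynomial in $\log(1/\delta)$, in spite of the shocks.
\end{enumerate}

These statements are new as far as we know, but several tools are borrowed. The description of the value function by the stable manifold is due to the authors cited above, and the regularity arguments of Section \ref{sec:problem} adapt standard ones \citep{cannarsa}. Conformal re-expansion is classical in one variable; see \citet{costin}. Accepting the first candidate consistent with the data is the principle of \citet{gold}. The localized interpolation formula is a variant of the mollifiers of \citet{gottlieb}; see also \citet{saff}.

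Section \ref{sec:problem} states the problem and describes its optimal trajectories. Section \ref{sec:reexp} develops the re-expansion and the algorithms, whose convergence is analyzed in Section \ref{sec:conv}. Section \ref{sec:ex} gives three examples, and Section \ref{sec:concl} discusses the limits of the results. The Lemmas and Propositions are proved in Appendices A--D.

\section{Optimal Control Problem Statement}\label{sec:problem}

Consider the system and cost functional
\begin{equation}\label{sys}
\dot x=f(x)+g(x)u,\qquad J(x_0,u)=\int_0^\infty \big(Q(x)+R(u)\big)\,dt,
\end{equation}
with $x\in\RR^n$, $u\in\RR^m$ and $x(0)=x_0$. A control $u\in L_2(0,\infty)$ is \emph{admissible} if the solution exists for all $t\ge0$ and tends to the origin. The value function $V^*(x_0)\in[0,\infty]$ is the infimum of $J$ over admissible controls. The following assumptions are in force throughout.

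\begin{description}
\item[A$_1$] $f$ and $g$ are real analytic on $\RR^n$, $f(0)=0$, and the pair $(Df(0),g(0))$ is stabilizable.
\item[A$_2$] $Q$ is real analytic on $\RR^n$, $Q(0)=0$, $Q(x)>0$ for $x\ne0$, and $\nabla^2Q(0)>0$.
\item[A$_3$] $R(u)=\sup_v\,(v^Tu-\Psi(v))$, where $\Psi$ is real analytic and even on $\RR^m$, $\Psi(0)=0$, and $0<\nabla^2\Psi\le\kappa I$ for a constant $\kappa$. We write $\phi=\nabla\Psi$.
\item[A$_4$] $V^*(x)\to\infty$ as $|x|\to\infty$.
\end{description}

\noindent\textbf{Remark.} Assumption A$_3$ covers quadratic penalties. It also covers saturating ones \citep{lyshevski} such as $\Psi(v)=\sum_i\ln\cosh v_i$, for which $R=\infty$ outside $[-1,1]^m$. It implies $R(u)\ge|u|^2/(2\kappa)$ and
\begin{equation}\label{fenchel}
R(u)+v^Tu+\Psi(v)\ge0,\quad\text{with equality if and only if } u=-\phi(v).
\end{equation}
Assumption A$_4$ holds whenever
\begin{equation}\label{growth}
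|f(x)|\le C|x|Q(x)\quad\text{and}\quad\|g(x)\|^2\le C|x|^2Q(x)\qquad\text{for }|x|\ge1.
\end{equation}
Indeed, $|\frac{d}{dt}\ln|x||\le C'(Q+R)$ while $|x|\ge1$, so $\ln|x_0|\le C'V^*(x_0)$. For polynomial $f$ and $g$, one can always arrange \eqref{growth} by adding a high power of $|x|^2$ to $Q$. We do not require $V^*$ to be finite everywhere.

\medskip
The Hamiltonian is $H(x,p)=p^Tf(x)-\Psi(g(x)^Tp)+Q(x)$. By \citet{albrekht} and \citet{lukes}, the HJB equation $H(x,\nabla V)=0$ has an analytic solution near the origin,
\begin{equation}\label{series}
V(x)=\sum_{k\ge1}\frac{x^TP_kx^k}{k+1},\qquad\nabla V(x)=\sum_{k\ge1}P_kx^k,
\end{equation}
where $P_1>0$ is the stabilizing solution of the Riccati equation. As in \citet{sadegh}, $x^k$ lists the monomials of degree $k$, scaled so that $|x^k|=|x|^k$. Given $P_1$, their recursion computes $P_2,\dots,P_N$ in a number of operations polynomial in $N$.

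\subsection{Existence and Regularity of the Optimal Solution}

Take a closed ball around the origin on which $V$ is analytic and positive definite. Take $\varepsilon>0$ with $V>2\varepsilon$ on its boundary, and let $U$ be the part of the ball where $V<2\varepsilon$. By \eqref{fenchel}, $\dot V\ge-(Q+R)$ along any trajectory in the ball, with equality only for $u=-\phi(g^T\nabla V)$. This feedback keeps $U$ invariant and drives it to the origin exponentially. An admissible trajectory that is ever outside $U$ costs at least $2\varepsilon$ after its last entry into $U$. Hence $V^*=V$ on $U$, $V^*\ge2\varepsilon$ elsewhere, and the optimal trajectory from a point of $U$ is unique.

The characteristic system of the HJB equation is
\begin{equation}\label{char}
\dot x=H_p,\qquad\dot p=-H_x,\qquad\dot s=-Q(x)-R\big(-\phi(g^Tp)\big).
\end{equation}
Its right side is analytic, since $R(-\phi(v))=v^T\phi(v)-\Psi(v)$. Along a solution, $x(t)$ is a trajectory of \eqref{sys} with $u=-\phi(g^Tp)$, and $s$ decreases by the cost incurred. The graph
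$$\cL_0=\{(x,\nabla V(x),V(x)):x\in U\}$$
is forward invariant. Let $\cL\subset\RR^{2n+1}$ be the set of points whose forward solution enters $\cL_0$. On $\cL$, the coordinate $s$ is the cost of an admissible control, so $s\ge V^*(x)$. For a budget $c>0$, put
$$\cM=\{(x,p,s)\in\cL:s=V^*(x)\},\qquad \cM_c=\cM\cap\{s\le c\},\qquad V^c=\min\{V^*,c\}.$$

Multiply the right side of \eqref{char} by $(1+|\nabla H(x,p)|^2)^{-1}$. The resulting flow $\Phi_\tau$ has the same orbits and is complete and analytic, and its $(x,p)$ part is a flow on $\RR^{2n}$. Thus $\cL_\tau=\Phi_{-\tau}(\cL_0)\subset\cL$, $\tau\ge0$, is an embedded analytic $n$-manifold containing $\cL_0$. Its projection to $(x,p)$-space is also embedded, and $s$ is an analytic function on that projection.

Finally, the \emph{regular set} $\cR$ is the open set of states near which $V^*$ is finite and analytic.

\begin{proposition}\label{prop:structure}
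For every $c>0$ the following hold.
\begin{enumerate}[i)]
\item Every state with $V^*<\infty$ has an optimal control. The optimal trajectories are exactly the $x$-components of the solutions of \eqref{char} that start in $\cM$.
\item $\cM_c$ is compact and forward invariant. On $\cM_c$, the solutions of \eqref{char} and the flow $\Phi_\tau$ tend to the origin uniformly.
\item $V^c$ is Lipschitz on $\RR^n$. Where $V^*$ is finite and differentiable, the optimal trajectory is unique.
\item $\cR$ has full measure in $\{V^*<\infty\}$, and every optimal trajectory lies in $\cR$ for all $t>0$. On $\cR$, the optimal feedback is $u^*=-\phi(g^T\nabla V^*)$.
\end{enumerate}
\end{proposition}

\section{Re-expansion of the Series in the State and Costate}\label{sec:reexp}

Over a shock, $\cM$ has several points, so $x$ cannot serve as the expansion variable. The key idea is to replace $x$ by a polynomial function of $x$ and $p$ that is a coordinate on a neighborhood of $\cM_c$ in $\cL_\tau$.

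\subsection{Polynomial Substitutions}

A \emph{substitution} is a polynomial map $\Gamma:\RR^n\times\RR^n\to\RR^n$ with $\Gamma(0,0)=0$ such that
$$A_\Gamma=\Gamma_x(0,0)+\Gamma_p(0,0)P_1$$
is invertible. The equation $y=\Gamma(x,\nabla V(x))$ then has an analytic solution $x=X(y)$ near the origin with $X(0)=0$. The \emph{re-expanded series} is the Taylor series
\begin{equation}\label{Z}
Z(y)=\big(X(y),\Pi(y),S(y)\big)=\sum_\alpha Z_\alpha y^\alpha,\qquad\Pi=\nabla V\circ X,\quad S=V\circ X.
\end{equation}
Its truncation to total degree $N$ is denoted by $Z_N=(X_N,\Pi_N,S_N)$, and $[\,\cdot\,]_k$ denotes the homogeneous part of degree $k$.

\begin{myalg}[Recursive re-expansion]\label{alg:1}
Given $\Gamma$ and $P_1,\dots,P_N$:
\begin{enumerate}
\item Set $X_1=A_\Gamma^{-1}y$.
\item For $k=2,\dots,N$, set
$$X_k=X_{k-1}-A_\Gamma^{-1}\Big[\Gamma\Big(X_{k-1},\sum_{i\le k}P_i(X_{k-1})^i\Big)\Big]_k .$$
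\item Insert $X_N$ in \eqref{series} and discard the terms of degree above $N$ to obtain $\Pi_N$ and $S_N$.
\end{enumerate}
End of Algorithm.
\end{myalg}

Step 2 is correct because adding a homogeneous term of degree $k$ to $X$ changes $[\Gamma(X,\nabla V(X))]_k$ by $A_\Gamma$ times that term. There are $O(N^n)$ monomials, and a truncated product takes $O(N^{2n})$ operations. For fixed $\Gamma$, the algorithm therefore takes $O(N^{3n+1})$ operations.

For $0<\sigma<1$, write $I_\sigma=[-\sigma,\sigma]^n$ and $\sigma'=(1+\sigma)/2$. A triple $(\Gamma,\sigma,j)$, with $\Gamma$ a substitution and $j$ a positive integer, is a \emph{complete chart for the budget $c$} if
\begin{description}
\item[C$_1$] $|Z_\alpha|\le j$ for all $\alpha$, so that \eqref{Z} converges on the open unit polydisc;
\item[C$_2$] $S\ge0$ on $I_\sigma$;
\item[C$_3$] for every $y\in I_{\sigma'}$ with $S(y)<c$, there is $y'\in I_\sigma$ with $X(y')=X(y)$ and $S(y')\le S(y)$.
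\end{description}
Condition C$_3$ says that enlarging the cube does not lower the envelope of $S$ below level $c$. All three conditions depend only on the sequence $(P_k)$.

\subsection{Existence of Complete Charts}

The following lemma flattens a piece of an analytic manifold and then applies a polynomial approximation of a conformal map in each coordinate.

\begin{lemma}\label{lem:unif}
Let $\cN\subset\RR^d$ be an embedded real analytic $n$-manifold and $F:\cN\to\RR^k$ an analytic map. Let $E$ be a smooth embedding of a neighborhood of $[-4,4]^n$ into $\cN$ with $E(0)=0$. Then there are a polynomial map $\Gamma:\RR^d\to\RR^n$ with rational coefficients, a rational $\sigma\in(0,1)$, and a map $Y:[-1,1]^n\to\cN$ such that
$$Y(0)=0,\qquad\Gamma\circ Y=\mathrm{id},\qquad Y(I_\sigma)\supset E([-1,1]^n),$$
and both $Y$ and $F\circ Y$ extend holomorphically to a polydisc of radius greater than one centered at $0$.
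\end{lemma}

\begin{theorem}\label{thm:exist}
Assume A$_1$--A$_4$.
\begin{enumerate}[a)]
\item For every $c>0$ there is a complete chart in which $\sigma$ and the coefficients of $\Gamma$ are rational, and which satisfies $\cM_c\subset Z(I_\sigma)$.
\item For every compact $K\subset\cR$ there is a substitution $\Gamma(x)$, independent of $p$, for which \eqref{Z} converges on the unit polydisc, $X$ maps $(-1,1)^n$ diffeomorphically onto an open set between $K$ and $\cR$, and $V^*=S\circ\Gamma$ on that set.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $a>0$ with $[-5a,5a]^n\subset U$.

a) By Proposition \ref{prop:structure}(ii), there is $\tau$ such that $\Phi_\tau(\cM_c)$ lies in the part of $\cL_0$ over $[-a,a]^n$. Let $\cN$ be the projection of $\cL_\tau$ to $(x,p)$-space, let $F=s$, and let $E(\eta)$ be the projection of $\Phi_{-\tau}(a\eta,\nabla V(a\eta),V(a\eta))$. Lemma \ref{lem:unif} provides $\Gamma$, $\sigma$ and $Y$.

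The map $(Y,F\circ Y)$ takes values in $\cL_\tau$, and for small $y$ in its open subset $\cL_0$. Differentiating $\Gamma\circ Y=\mathrm{id}$ at $0$ shows that $A_\Gamma$ is invertible. Hence $(Y,F\circ Y)$ is the sum of the series \eqref{Z}, and $Z(I_\sigma)\supset\cM_c$. Cauchy's estimates give C$_1$ for some $j$. Since $Z([-1,1]^n)\subset\cL$, we have $S\ge V^*\circ X\ge0$, which gives C$_2$. If $y\in I_{\sigma'}$ and $S(y)<c$, then $V^*(X(y))<c$, so a point of $\cM_c$ lies over $X(y)$. This point is $Z(y')$ for some $y'\in I_\sigma$, which gives C$_3$.

b) By Proposition \ref{prop:structure}, the optimal trajectories from $K$, together with the origin, form a compact subset of $\cR$. Multiply the closed loop field $H_p(x,\nabla V^*)$ by a smooth function that has compact support in $\cR$ and equals one on this subset. The resulting flow $\Phi'_\tau$ consists of diffeomorphisms of $\cR$, and $\Phi'_\tau(K)\subset[-a,a]^n$ for large $\tau$. Apply Lemma \ref{lem:unif} with $d=n$, $\cN=\cR$, $F=(\nabla V^*,V^*)$ and $E(\eta)=\Phi'_{-\tau}(a\eta)$. As before, $(Y,F\circ Y)=Z$, and the assertions follow from $\Gamma\circ X=\mathrm{id}$.
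\end{proof}

In part b), $S$ is Al'brekht's series of the same problem written in the coordinates $y=\Gamma(x)$. \citet{sadegh} use a linear change of coordinates to improve the conditioning of the recursion. Part b) shows that a polynomial one can make the ROC contain any compact subset of $\cR$.

\subsection{The Lower Envelope of a Complete Chart}

The chart just constructed depends on the model. The next theorem shows that any complete chart gives the right answer, however it was found. It does not assume that the image of the chart lies in $\cL$.

\begin{theorem}\label{thm:envelope}
Assume A$_1$--A$_4$, and let $(\Gamma,\sigma,j)$ be a complete chart for the budget $c$. Then, for every $x\in\RR^n$,
\begin{equation}\label{envelope}
V^c(x)=\min\big(\{c\}\cup\{S(y):y\in I_\sigma,\ X(y)=x\}\big).
\end{equation}
\end{theorem}

\begin{proof}
On $(-1,1)^n$ define the analytic vector field $b=\Gamma_xH_p-\Gamma_pH_x$, evaluated at $(X(y),\Pi(y))$. Near $y=0$, the map $Z$ parameterizes the invariant manifold $\cL_0$ and has $\Gamma$ as its inverse. There, $DZ(y)b(y)$ equals the right side of \eqref{char} at $Z(y)$. By analyticity, this identity holds on all of $(-1,1)^n$. Thus $Z$ maps solutions $y(t)$ of $\dot y=b(y)$ to solutions of \eqref{char}. Fix $t_1>0$ such that solutions starting in $I_\sigma$ stay in $I_{\sigma'}$ for $|t|\le t_1$.

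Consider the continuous function
$$e(y)=S(y)-V^c(X(y)).$$
Along a solution, $S$ decreases by the cost incurred, while $V^c$ decreases by at most that cost. Hence $e$ is nonincreasing along solutions.

\emph{Step 1: $e\ge0$ on $I_{\sigma'}$.} Suppose that the minimum of $e$ on $I_\sigma$ is negative. Among its minimizers, choose $y$ with the least $S(y)$. Then $S(y)<c$, and $X(y)\ne0$ by C$_2$. Since $Q(X(y))>0$, the solution from $y$ satisfies $S(y(t_1))<S(y)$ and $e(y(t_1))\le e(y)$. Applying C$_3$ to $y(t_1)$ gives $y'\in I_\sigma$ with $e(y')\le e(y)$ and $S(y')<S(y)$, a contradiction. So $e\ge0$ on $I_\sigma$. The inequality extends to $I_{\sigma'}$: it is trivial where $S\ge c$, and follows from C$_3$ where $S<c$.

\emph{Step 2: two consequences.} Let $\cE=\{X(y):y\in I_\sigma,\ e(y)=0\}$. This set is compact, and it contains a neighborhood of the origin. Step 1, C$_3$ and the monotonicity of $e$ give the following.
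\begin{enumerate}[(a)]
\item If $y\in I_{\sigma'}$, $e(y)=0$ and $S(y)<c$, then $X(y)\in\cE$.
\item If $y\in I_\sigma$, $e(y)=0$ and $S(y)<c$, then $e(y(t))=0$ on $[0,t_1]$. The cost of the arc $X(y(t))$ thus equals the decrease of $V^*$, so it is an initial arc of an optimal trajectory.
\end{enumerate}

\emph{Step 3: $\{V^*<c\}\subset\cE$.} Let $x(t)$ be optimal with $V^*(x(0))<c$. Let $t_0\ge0$ be the least time such that $x(t)\in\cE$ for all $t\ge t_0$. It exists because $x(t)\to0$ and $\cE$ is closed. Suppose that $t_0>0$, and write $x(t_0)=X(y)$ with $y\in I_\sigma$ and $e(y)=0$. By Proposition \ref{prop:structure}(iii) and (iv), the optimal trajectory from $x(t_0)$ is unique. So (b) gives
$$X(y(t))=x(t_0+t),\qquad S(y(t))=V^*(x(t_0+t))$$
for $0\le t\le t_1$. All four functions are components of solutions of \eqref{char}, hence analytic in $t$. The identities therefore persist for small negative $t$, and (a) gives $x(t_0+t)\in\cE$ for these $t$. This contradicts the choice of $t_0$. Hence $t_0=0$.

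Step 1 shows that the right side of \eqref{envelope} is at least $V^c(x)$, and Step 3 shows that this bound is attained.
\end{proof}

\begin{corollary}\label{cor:unique}
If two problems on $\RR^n$ satisfy A$_1$--A$_4$ and have the same coefficients $P_k$ for all $k$, then their value functions coincide on $\RR^n$. Their dynamics, penalties and numbers of inputs may differ.
\end{corollary}

\begin{proof}
A complete chart for the first problem exists by Theorem \ref{thm:exist}, and it is also complete for the second. By Theorem \ref{thm:envelope}, the two functions $V^c$ agree for every $c$.
\end{proof}

In particular, the Taylor series determines the location of every shock and the set of states that can be stabilized at finite cost.

\subsection{The Regulator Algorithm}

Fix a computable enumeration of all triples $(\Gamma,\sigma,j)$, where $\Gamma$ is a polynomial map with rational coefficients vanishing at the origin, $\sigma\in(0,1)$ is rational, and $j$ is a positive integer. The enumeration depends only on $n$.

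\begin{myalg}[Regulator from $N$ Taylor coefficients]\label{alg:2}
Given $c$ and $P_1,\dots,P_N$:
\begin{enumerate}
\item Examine the first $N$ triples in order, using Algorithm \ref{alg:1}. Stop at the first one for which $A_\Gamma$ is invertible and the following tests are passed. If there is none, return zero for all outputs.
\begin{description}
\item[T$_1$] $|Z_\alpha|\le j$ for $|\alpha|\le N$.
\item[T$_2$] $S_N\ge-1/N$ on $I_\sigma$.
\item[T$_3$] For every $y\in I_{\sigma'}$ with $S_N(y)\le c-1/N$, there is $y'\in I_\sigma$ with $|X_N(y')-X_N(y)|\le1/N$ and $S_N(y')\le S_N(y)+1/N$.
\end{description}
\item Define
\begin{equation}\label{VN}
V_N(x)=\min\Big\{c,\ \min_{y\in I_\sigma}\big(S_N(y)+N|X_N(y)-x|\big)\Big\}.
\end{equation}
When $V_N(x)<c$, let $y_N(x)\in I_\sigma$ attain the inner minimum to within $2^{-N}$.
\item Put $L=1+j(1-\sigma)^{-n}$. Let $x_\nu$ run over the tensor grid in $[-L,L]^n$ with $3N+1$ Chebyshev points on each axis, and let $\lambda_\nu$ be the Lagrange polynomials of this grid. Compute numbers $w_\nu$ within $2^{-N}$ of $V_N(x_\nu)$, and set
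\begin{equation}\label{WN}
W_N(x)=\sum_\nu w_\nu\,\lambda_\nu(x)\Big(1-\frac{|x-x_\nu|^2}{4nL^2}\Big)^N.
\end{equation}
\item Return $V_N$ and the polynomial $\pi_N(x)=\nabla W_N(x)-\nabla W_N(0)$. The regulator is
$$u_N(x)=-\phi\big(g(x)^T\pi_N(x)\big).$$
\end{enumerate}
End of Algorithm.
\end{myalg}

The model enters only in the last formula. The regulator has the same form as the truncated Taylor regulator, with $\sum_{k\le N}P_kx^k$ replaced by a polynomial of degree at most $5N$ in each variable. It requires no online optimization and respects any saturation built into $\phi$.

\section{Convergence Analysis}\label{sec:conv}

Below, $C$ and $\theta\in(0,1)$ denote constants that do not depend on $N$ and may increase from line to line. Operations are exact arithmetic operations and comparisons on real numbers. The Chebyshev points of $[-1,1]$ are regarded as given constants.

The last factor in \eqref{WN} prevents the singularities of $V^c$ from spoiling the approximation elsewhere.

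\begin{lemma}\label{lem:interp}
Fix $L>0$, and let $F$ be bounded on $[-L,L]^n$. Let $K'$ be a finite union of closed cubes in $(-L,L)^n$ near which $F$ is analytic. If $\max_\nu|w_\nu-F(x_\nu)|$ tends to zero geometrically in $N$, then so does $\|W_N-F\|_{C^2(K')}$.
\end{lemma}

\begin{theorem}\label{thm:main}
Assume A$_1$--A$_4$ and let $c>0$. For all sufficiently large $N$, Algorithm \ref{alg:2} selects one and the same complete chart. Moreover, the following hold.
\begin{enumerate}[i)]
\item $\sup_{x\in\RR^n}|V_N(x)-\min\{V^*(x),c\}|\le C\theta^N$.
\item Let $K\subset\cR\cap\{V^*<c\}$ be compact. For large $N$, the feedback $u_N$ makes the origin exponentially stable, with $K$ in its region of attraction, and
$$|u_N(x)-u^*(x)|\le C\theta^N,\qquad0\le J(x,u_N)-V^*(x)\le C\theta^{2N}\qquad(x\in K).$$
In particular, the volume of the part of $\{V^*<c\}$ outside the region of attraction tends to zero.
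\item Let $K\subset\{V^*<c\}$ be compact, possibly containing shocks, and fix a sufficiently small $\bar t>0$. From $x\in K$, apply on $[0,\bar t]$ the control generated by \eqref{char} with initial costate $\Pi_N(y_N(x))$, and then switch to $u_N$. For large $N$, this control is admissible and costs at most $V^*(x)+C\theta^N$, uniformly on $K$.
\item Computing $\pi_N$ takes at most $CN^\beta$ operations, where $\beta$ depends only on $n$. The same bound holds for evaluating $V_N(x)$ to within $2^{-N}$ and for finding $y_N(x)$.
\end{enumerate}
The constants $C$, $\theta$ and the thresholds for $N$ depend on the problem and on $c$, and in ii) and iii) also on $K$ and $\bar t$.
\end{theorem}

\begin{proof}
\emph{Selection of the chart.} If a triple satisfies C$_1$, then
\begin{equation}\label{trunc}
\sup_{I_{\sigma'}}|Z-Z_N|\le j\sum_{k>N}(k+1)^{n-1}(\sigma')^k\le C\theta^N.
\end{equation}
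This is eventually below $1/(2N)$, so a complete chart passes T$_1$--T$_3$ for all large $N$.

Conversely, suppose that a triple passes the tests for infinitely many $N$. Then T$_1$ gives C$_1$, so \eqref{trunc} holds, and T$_2$ gives C$_2$. If $y\in I_{\sigma'}$ and $S(y)<c$, then $S_N(y)\le c-1/N$ for large $N$. A limit point of the corresponding points $y'$ in T$_3$ verifies C$_3$. So the triple is a complete chart.

By Theorem \ref{thm:exist}, the enumeration contains a first complete chart. It is eventually accepted, and each of its finitely many predecessors is eventually rejected. From now on we work with this chart and use $e$, $y(t)$ and $t_1$ from the proof of Theorem \ref{thm:envelope}.

i) Let $\ell$ be a Lipschitz constant of $V^c$. By \eqref{trunc}, for all $x\in\RR^n$ and $y\in I_\sigma$,
\begin{equation}\label{penalty}
S_N(y)+N|X_N(y)-x|\ge V^c(x)+e(y)+(N-\ell)|X(y)-x|-C\theta^N.
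\end{equation}
Since $e\ge0$, this gives $V_N\ge V^c-C\theta^N$ for $N\ge\ell$. If $V^*(x)<c$, Theorem \ref{thm:envelope} provides $y\in I_\sigma$ with $X(y)=x$ and $S(y)=V^*(x)$, so $V_N(x)\le V^*(x)+C\theta^N$. Otherwise $V_N(x)\le c=V^c(x)$.

ii) We may assume $\varepsilon<c$. By C$_1$ and Theorem \ref{thm:envelope}, $\{V^*<c\}\subset X(I_\sigma)\subset(-L,L)^n$. The optimal trajectories from $K$, together with $\{V^*\le\varepsilon\}$, form a compact subset of $\cR\cap\{V^*<c\}$. Let $K'$ be a neighborhood of this subset in $\cR\cap\{V^*<c\}$ that is a finite union of closed cubes.

By i) and Lemma \ref{lem:interp} with $F=V^c$, the polynomials $\pi_N$ converge to $\nabla V^*$ geometrically in $C^1(K')$. Both vanish at the origin. Hence $v_N=g^T\pi_N$ and $v^*=g^T\nabla V^*$ satisfy
$$|v_N-v^*|\le C\theta^N|x|\quad\text{on }K',$$
which gives the bound on $u_N-u^*$. While a trajectory of the feedback $u_N$ is in $K'$, the HJB equation and the equality case of \eqref{fenchel} give
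\begin{equation}\label{gap}
\frac{d}{dt}V^*+Q+R(u_N)=\Psi(v^*)-\Psi(v_N)-\phi(v_N)^T(v^*-v_N)\le\frac\kappa2|v^*-v_N|^2\le C\theta^{2N}Q.
\end{equation}
The last step uses $|x|^2\le CQ$ on $K'$. In particular, $\frac{d}{dt}V^*\le-Q/2$ for large $N$. So $\{V^*\le\varepsilon\}$ is invariant, and trajectories in it converge exponentially to the origin.

Choose $T$ such that all optimal trajectories from $K$ are in $\{V^*\le\varepsilon/2\}$ at time $T$. By Gronwall's inequality, for large $N$ the trajectories of $u_N$ from $K$ stay in $K'$ on $[0,T]$ and end in $\{V^*\le\varepsilon\}$. They therefore stay in $K'$ forever and satisfy $\int_0^\infty Q\,dt\le2c$. Integrating \eqref{gap} gives the bound on the cost. The statement on volume follows because $\cR$ is open and has full measure in the bounded set $\{V^*<c\}$.

iii) Let $\bar t\le t_1$ and $y=y_N(x)$. The left side of \eqref{penalty} is at most $V^*(x)+C\theta^N$. Hence, for $N\ge\ell+1$,
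\begin{equation}\label{near}
e(y)+|X(y)-x|\le C\theta^N.
\end{equation}
By Gronwall's inequality, the solution $(x(t),p(t))$ starting at $(x,\Pi_N(y))$ stays within $C\theta^N$ of $(X,\Pi)(y(t))$ on $[0,\bar t]$. Its cost on this interval is thus at most
$$S(y)-S(y(\bar t))+C\theta^N\le V^*(x)-V^c(x(\bar t))+C\theta^N,$$
where we used \eqref{near} and $e(y(\bar t))\ge0$. The set
$$K_1=\{X(\eta(\bar t)):\eta\in I_\sigma,\ e(\eta)=0,\ X(\eta)\in K\},$$
where $\eta(t)$ solves $\dot\eta=b(\eta)$ from $\eta$, is compact. By Step 2(b) in the proof of Theorem \ref{thm:envelope} and Proposition \ref{prop:structure}(iv), it lies in $\cR\cap\{V^*<c\}$. By \eqref{near} and compactness, the distance from $x(\bar t)$ to $K_1$ tends to zero uniformly in $x\in K$. It remains to apply ii) to a compact neighborhood of $K_1$.

iv) We use the following result of \citet{renegar}. A first order sentence over the reals with a fixed number of variables and of polynomial inequalities can be decided in a number of operations polynomial in the degrees. The tests T$_2$ and T$_3$ are such sentences, of degree $O(N)$. So is the statement that the inner objective in \eqref{VN} is at most a given number somewhere in a given box.

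The number of triples examined is bounded independently of $N$, and Algorithm \ref{alg:1} takes $O(N^{3n+1})$ operations for each. Since $-1\le V_N\le c$, bisection finds $V_N(x)$ to within $2^{-N}$ in $O(N)$ decisions. By T$_1$, the inner objective is $O(N)$-Lipschitz in $y$, so $O(N)$ further bisections of $I_\sigma$ locate $y_N(x)$. Finally, \eqref{WN} requires $(3N+1)^n$ evaluations and polynomially many operations on polynomials of degree $O(N)$.
\end{proof}

The geometric rate cannot be replaced by a faster one, even for smooth scalar problems.

\begin{proposition}\label{prop:lower}
Let $\mathcal A_N$, $N\ge1$, be arbitrary real functions of $(P_1,\dots,P_N)$. There is a scalar problem satisfying A$_1$--A$_4$, with $V^*(1)<2$, such that $|\mathcal A_N(P_1,\dots,P_N)-V^*(1)|\ge C^{-1}3^{-N}$ for all even $N$.
\end{proposition}

\section{Examples}\label{sec:ex}

The following examples are worked out analytically.

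\subsection{A Scalar System with a Finite ROC}

Let $\dot x=x^2+u$, $Q=x^2/2$ and $R=u^2/2$. Condition \eqref{growth} holds, and
$$\nabla V^*=x^2+x\sqrt{1+x^2}.$$
Thus $\cR=\RR$, while the ROC is $(-1,1)$. The Taylor regulator of order $2k+1\ge3$ gives the closed loop $\dot x=-x\,q_k(x^2)$, where $q_k$ is the Taylor polynomial of degree $k$ of $\sqrt{1+t}$. For fixed $t>1$, $q_k(t)\to-\infty$ along even $k$. For these orders, spurious equilibria eventually confine the region of attraction to any given neighborhood of $[-1,1]$.

By Theorem \ref{thm:main}, the same coefficients yield regulators that stabilize any given bounded interval, once $c$ and then $N$ are large enough. The mechanism is visible in the algebraic substitution $y=x/(1+\sqrt{1+x^2})$. It gives
$$X=\frac{2y}{1-y^2},\qquad\Pi=\frac{2y}{(1-y)^2},$$
whose series converge for $|y|<1$ and cover the whole state space.

\subsection{A Polynomial Problem with a Shock}

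Let $\dot x=u$ in $\RR^2$, with
$$R=\tfrac12|u|^2,\qquad Q=\tfrac12|x|^2+\tfrac12x_1^4(1-x_2^2)^2.$$
Assumptions A$_1$--A$_4$ hold. The cost of a path is at least $\int\sqrt{2Q}\,|dx|$, with equality at speed $\sqrt{2Q}$. From $(a,0)$ with $a>0$, a trajectory on the $x_1$-axis thus costs at least $a^3/3$. Since $\sqrt{2Q}\le|x_1|+|x_2|+x_1^2|1-x_2^2|$, the polygonal path through $(a,1)$ and $(0,1)$ can be traversed at a cost of at most $7a^2/6+2a+1$. This is smaller for $a\ge5$.

An optimal trajectory from such a point therefore leaves the axis, and its mirror image is a second one. By Proposition \ref{prop:structure}(iii), $V^*$ is not differentiable at any point of the half-line $\{x_1\ge5,\ x_2=0\}$. Nevertheless, the coefficients at the origin determine this half-line of shocks, and $V_N$ converges geometrically and uniformly on any compact set once $c$ exceeds the values of $V^*$ on it.

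\subsection{F-8 Flight Control System}

The control affine version of the F-8 model of \citet{garrard}, as used by \citet{sadegh}, has a cubic drift, a quadratic input field, a stabilizable linearization and $Q=|x|^2/8$. Hence \eqref{growth} holds. Assumption A$_3$ holds both for $\Psi(v)=v^2/2$ and for their saturating choice $\Psi(v)=\ln\cosh(5v)/25$. In either case, Theorem \ref{thm:main} applies for every budget. Almost every initial state that can be recovered at finite cost, inside the ROC or not, is recovered by $u_N$ for any budget above its optimal cost and all large $N$.

\section{Conclusion}\label{sec:concl}

Under A$_1$--A$_4$, the coefficients produced by the local recursion determine the value function everywhere. On each cost sublevel set, $N$ of them determine it with a geometrically small error, across shocks as well as in smooth regions. They also yield a nearly optimal feedback on all but a small part of that set.

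The results are asymptotic in $N$ for a fixed problem. We give no bounds on $C$ or $\theta$, no rule that signals when the final chart has been reached, and no analysis of rounding errors. The exponent in the operation count grows with the dimension. The enumeration in Algorithm \ref{alg:2} establishes that the model is not needed, but it is not proposed as a practical search, and no simulations were performed. When the model is available, the proof of Theorem \ref{thm:exist} constructs $\Gamma$ from approximations whose accuracy does not depend on $N$. Future work could turn that construction into an efficient procedure, seek substitutions of low degree, and treat systems that are not affine in the control.

\appendix

\section{Proof of Proposition \ref{prop:structure}}

\emph{Existence.} An admissible trajectory of cost at most $c+1$ stays in the set $\{V^*\le c+1\}$, which is bounded by A$_4$. On this set, $Q$ is bounded below by some $q>0$ outside the compact set $U_\varepsilon=\{V^*\le\varepsilon\}\subset U$. So the trajectory meets $U_\varepsilon$ before the time $T=(c+2)/q$.

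If $V^*(x)\le c$, we may therefore take a minimizing sequence that follows the local optimal feedback from its first visit to $U_\varepsilon$. Its costs have the form
\begin{equation}\label{finite}
\int_0^T(Q+R)\,dt+V(x(T)),\qquad x(T)\in U_\varepsilon.
\end{equation}
The controls are bounded in $L_2(0,T)$, and the trajectories are bounded and equicontinuous. Along a subsequence, the controls converge weakly and the trajectories uniformly. The limit solves \eqref{sys} because the system is affine in $u$. It is optimal because $R$ is convex and lower semicontinuous. Since $V^*$ does not increase along optimal trajectories, every optimal trajectory from $\{V^*\le c\}$ has $x(T)\in U_\varepsilon$.

\emph{The lift to $\cM$.} Let $u$ be optimal, and let $p$ solve
\begin{equation}\label{adjoint}
\dot p=-\big(\partial_x(f+gu)\big)^Tp-\nabla Q,\qquad p(T)=\nabla V(x(T)).
\end{equation}
Put $w=-\phi(g^Tp)$. For small $\lambda>0$, the control $u+\lambda(w-u)$ still ends in $U$ at time $T$. Bound its input penalty by convexity and differentiate the remaining terms of \eqref{finite} at $\lambda=0$. This gives
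$$\int_0^T\big(p^Tg(w-u)+R(w)-R(u)\big)\,dt\ge0.$$
By \eqref{fenchel}, the integrand is nonpositive and vanishes only where $u=w$. So $u=w$ almost everywhere, and $(x,p,V^*(x))$ solves \eqref{char} and lies in $\cL_0$ at time $T$. Conversely, a solution starting in $\cM$ has cost $s(0)=V^*(x(0))$. This proves i) and the invariance of $\cM_c$.

Two solutions in $\cL$ with the same $x$-component eventually lie on the graph $\cL_0$, and hence coincide. So points of $\cM$ over a state correspond one to one to the optimal trajectories from it.

\emph{Bounds.} Gronwall's inequality in \eqref{adjoint} shows that $\cM_c$ is bounded. Hence the optimal controls are uniformly bounded. Keep such a control fixed on $[0,T]$, and move the initial state from $x$ to $x'$. For $|x'-x|\le r$, with $r>0$ uniform over $\cM_c$, the final state stays in $U$. The cost in \eqref{finite} is a function of $x'$ with uniformly bounded second derivatives and with gradient $p(0)$ at $x$. Thus
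\begin{equation}\label{support}
V^*(x')\le V^*(x)+p^T(x'-x)+C|x'-x|^2\qquad\big((x,p,s)\in\cM_c,\ |x'-x|\le r\big).
\end{equation}
It follows that $V^c(x')\le V^c(x)+C|x'-x|$ whenever $|x'-x|\le r$, so $V^c$ is Lipschitz. Where $V^*$ is differentiable, \eqref{support} forces $p=\nabla V^*(x)$. This proves iii).

A limit of points of $\cM_c$ has a solution that lies in $\cL_0$ at time $T$, and it satisfies $s=V^*(x)$ by the continuity of $V^{c+1}$. So $\cM_c$ is compact. All its solutions lie over $U_\varepsilon$ in $\cL_0$ at time $T$, and the factor defining $\Phi$ is bounded below on $\cM_c$. This proves ii).

\emph{Regular points.} Fix $\tau$ with $\cM_c\subset\cL_\tau$, and let $V^*(x)<c$. Suppose that exactly one point $z$ of $\cM$ lies over $x$, and that the projection of $\cL_\tau$ to the state space is nonsingular at $z$. Near $z$, the manifold $\cL_\tau$ is then an analytic graph over the state space. By compactness, the points of $\cM$ over nearby states lie on this graph. Hence $x\in\cR$, and the graph is that of $(\nabla V^*,V^*)$. By iii) and the theorems of Rademacher and Sard, this applies to almost every $x$.

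\emph{Interior points.} Let $z(t)=(x(t),p(t),s(t))$ be a solution in $\cM$ with $s(0)<c$, and let $t_0>0$. Following $x(t)$ up to $t_0$ and then any optimal trajectory from $x(t_0)$ gives an optimal trajectory. By i) it is analytic in $t$, so it equals $x(t)$. Hence only one point of $\cM$ lies over $x(t_0)$.

The field \eqref{char} is tangent to $\cL_\tau$. The tangent spaces of $\cL_\tau$ along $z(t)$ are therefore spanned by the columns of a solution $(\delta x,\delta p,\delta s)$ of the variational equation, with $\delta x$ and $\delta p$ of size $n\times n$. The analytic function $\det\delta x(t)$ is nonzero for large $t$, so its zeros are isolated.

Suppose that $t_0$ is a zero. For $t<t_0$ close to $t_0$, the preceding step gives $x(t)\in\cR$ and $\Sigma:=\delta p\,\delta x^{-1}=\nabla^2V^*(x(t))$. By \eqref{support}, $\Sigma$ is bounded above. With $A=\partial_xH_p$, the variational equation gives
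$$\dot\Sigma+\Sigma A+A^T\Sigma+H_{xx}=-\Sigma H_{pp}\Sigma\ge0,$$
since $H_{pp}=-g\,\nabla^2\Psi\,g^T\le0$. If $\Theta$ is a fundamental matrix of $\dot\Theta=A\Theta$, then $\frac{d}{dt}(\Theta^T\Sigma\Theta)\ge-\Theta^TH_{xx}\Theta$. So $\Sigma$ is also bounded below as $t\uparrow t_0$.

Consequently, a nonzero vector annihilated by $\delta x(t_0)$ is also annihilated by $\delta p(t_0)$. By linearity it is annihilated by $\delta x(t)$ for all $t$, which is impossible. Hence $\det\delta x(t_0)\ne0$ and $x(t_0)\in\cR$. Since $p=\nabla V^*$ on $\cR$, iv) follows. \qed

\section{Proof of Lemma \ref{lem:unif}}

Extend $E^{-1}$ from $E([-4,4]^n)$ to a smooth map on $\RR^d$. Approximate it in $C^1$ by a polynomial map $\Gamma_0$ with rational coefficients and $\Gamma_0(0)=0$. We may arrange that $h=\Gamma_0\circ E$ satisfies $\|Dh-I\|\le1/4$ on $[-4,4]^n$, in the operator norm induced by the maximum norm. Then $h$ is injective on this cube and maps $[-1,1]^n$ into $[-5/4,5/4]^n$. By the contraction principle, $h((-4,4)^n)\supset(-3,3)^n$.

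The map $Y_1=E\circ h^{-1}$ on $(-3,3)^n$ is locally the inverse of the analytic map $\Gamma_0|_{\cN}$, so it is analytic. For small $\delta\in(0,1)$, both $Y_1$ and $F\circ Y_1$ extend holomorphically to $\Omega^n$, where
$$\Omega=\{t\in\mathbb C:\operatorname{dist}(t,[-2,2])<\delta\}.$$

Let $\omega$ map $\Omega$ conformally onto the unit disc, with $\omega(0)=0$ and $\omega'(0)>0$. By symmetry, $\omega$ is real on the real axis. Choose rational numbers $r<r_1<r_2<1$ with $\omega([-5/4,5/4])\subset(-r,r)$. By Runge's theorem, there is a polynomial $\varpi$ with
$$|\varpi-\omega|<r_2-r_1\ \text{ on }\{|\omega|\le r_2\},\qquad |\varpi|<r\ \text{ on }[-5/4,5/4].$$
By symmetrizing and perturbing a sufficiently close approximant, we may take $\varpi$ to have real rational coefficients and $\varpi(0)=0$.

By Rouch\'e's theorem, $\varpi$ takes each value in the disc $\{|w|<r_1\}$ exactly once in $\{|\omega|<r_2\}$. The resulting inverse $\psi:\{|w|<r_1\}\to\Omega$ is holomorphic and real on the real axis. It satisfies $\psi(0)=0$ and $\psi\circ\varpi=\mathrm{id}$ on $[-5/4,5/4]$. Put
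$$\Gamma=r^{-1}\big(\varpi\circ\Gamma_{0,1},\dots,\varpi\circ\Gamma_{0,n}\big),\qquad Y(y)=Y_1\big(\psi(ry_1),\dots,\psi(ry_n)\big).$$
Then $Y$ and $F\circ Y$ are holomorphic on the polydisc of radius $r_1/r>1$, $Y$ maps $[-1,1]^n$ into $\cN$, $Y(0)=0$, and $\Gamma\circ Y=\mathrm{id}$. Choose a rational $\sigma<1$ with $|\varpi|\le\sigma r$ on $[-5/4,5/4]$. Then $Y(I_\sigma)\supset Y_1([-5/4,5/4]^n)\supset E([-1,1]^n)$. \qed

\section{Proof of Lemma \ref{lem:interp}}

There is $r>0$ such that, for every $x\in K'$, the function $F$ extends holomorphically to the complex ball of radius $2r$ around $x$, with a bound independent of $x$. Let $\mathcal T$ be the Taylor polynomial of $F$ at $x$ of degree $d=\lfloor\gamma N\rfloor$, where $\gamma\in(0,1]$ is chosen below. By Cauchy's estimates, $|\mathcal T-F|\le C2^{-d}$ within distance $r$ of $x$, and $|\mathcal T|\le CA^d$ on $[-L,L]^n$. Here $C$ and $A\ge1$ do not depend on $x$ or $d$.

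Put $\chi(\eta)=(1-|x-\eta|^2/(4nL^2))^N$. The polynomial $\mathcal T\chi$ has degree at most $3N$ in each variable, so it equals its interpolant on the grid. Its value at $x$ is $F(x)$. Therefore
$$W_N(x)-F(x)=\sum_\nu\big(w_\nu-\mathcal T(x_\nu)\big)\chi(x_\nu)\lambda_\nu(x).$$
On $[-L,L]^n$ we have $0\le\chi(\eta)\le\exp(-N|x-\eta|^2/(4nL^2))$. The Lebesgue constant of the Chebyshev points gives $\sum_\nu|\lambda_\nu(x)|\le C(1+\ln N)^n$. Splitting the sum according to whether $|x_\nu-x|\le r$ yields
$$|W_N(x)-F(x)|\le C(1+\ln N)^n\Big(\theta^N+2^{-d}+A^de^{-Nr^2/(4nL^2)}\Big).$$
If $\gamma\ln A<r^2/(4nL^2)$, the right side is geometrically small, uniformly on $K'$.

The polynomial $W_{N+1}-W_N$ has degree $O(N)$ and is geometrically small on each cube of $K'$. By Markov's inequality, its $C^2$ norm on that cube is at most $CN^4$ times its supremum. Summing over $N$ gives geometric convergence in $C^2(K')$. \qed

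\section{Proof of Proposition \ref{prop:lower}}

Let $h(x)=x^2/(1+x^2)$. For signs $\eta_i=\pm1$, put
$$\pi(x)=x\Big(2+\sum_{i\ge1}\eta_i4^{-i}h(x)^i\Big).$$
This function is analytic on $\RR$, and $5/3\le\pi(x)/x\le7/3$. The problem $\dot x=u$, $R=u^2/2$, $Q=\pi^2/2$ satisfies A$_1$--A$_4$, and $V^*(x)=\int_0^x\pi$. In particular, $V^*(1)<2$. The $P_k$ are the Taylor coefficients of $\pi$, so $P_1,\dots,P_{2i}$ depend only on $\eta_1,\dots,\eta_{i-1}$. Also,
$$V^*(1)=1+\sum_{i\ge1}\eta_ia_i,\qquad a_i=4^{-i}\int_0^1xh(x)^i\,dx.$$
Since $x^2/2\le h\le1/2$ on $[0,1]$, we have $a_{i+1}\le a_i/8$ and $a_i\ge8^{-i}/(2i+2)$.

Choose the signs inductively so that $\eta_i\big(\mathcal A_{2i}-1-\sum_{l<i}\eta_la_l\big)\le0$. Then
$$|\mathcal A_{2i}-V^*(1)|\ge a_i-\sum_{l>i}a_l\ge\frac67\,\frac{8^{-i}}{2i+2}\ge C^{-1}3^{-2i}.$$
\qed

\end{document}
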